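# Root-n risk bounds for the geometric median of deformable images with application to robust atlas estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

An anatomical atlas is built from finitely many images, some of them faulty, and is then used to represent a whole population. The geometric median under the metamorphosis metric tolerates outliers, but its breakdown point does not say how many subjects it needs. In this paper we answer that question. Consider periodic images in $D$ dimensions with bounded intensity and bounded total variation, and deformations of Sobolev order at least $D+1$. Suppose that a fraction $\varepsilon$ of the $n$ subjects is replaced by arbitrary images, with $\varepsilon$ bounded away from $1/2$. We prove that the expected distance from the sample median to a new subject exceeds the smallest possible value by $O(\varepsilon+n^{-1/2})$, and that no estimator improves on this order. The deformations need not be small, and neither the registrations nor the atlas need be unique. Under a growth condition and an inverse moment condition, the atlas itself converges at the same rate. For Gaussian kernels, any positive fractional regularity can replace bounded variation in the risk bound. We also show that some regularity is necessary. If translations are among the deformations, no estimator has vanishing worst-case excess risk over all bounded images, even without outliers.

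## Introduction

Computational anatomy describes a population by a reference image, the atlas, together with the transformations that carry it to the individual subjects. Joshi et al. (2004) defined the atlas as a Fréchet mean. Because a mean is easily displaced by abnormal anatomy or failed preprocessing, Fletcher et al. (2009) replaced it by the geometric median. They proved that the median has asymptotic breakdown point $1/2$, and they computed median atlases in the metamorphosis metric of Trouvé and Younes (2005a).

A breakdown point guarantees only that the estimate stays bounded. It leaves open whether an atlas fitted to $n$ subjects represents the population from which they came. There is reason for doubt, since the atlas has infinitely many degrees of freedom and every subject is warped to agree with it. Accidental features of the sample can thus be aligned and reinforced.

In this paper we show that this effect does not slow the rate for images with bounded intensity and total variation, provided that the deformations have Sobolev order at least $D+1$. The excess risk of the median atlas is then of order $\varepsilon+n^{-1/2}$, as it is for the median of real numbers (Theorem 3). The result covers images with edges and does not depend on their resolution. We know of no earlier root-$n$ bound in this space that is free of convexity or uniqueness hypotheses. For images that are merely bounded, we show that deformations make uniform estimation impossible (Theorem 4).

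The proof rests on one observation. A subject interacts with a candidate atlas mainly through inner products with its own deformed copies. These copies form a set of finite Gaussian width, although the set of candidate atlases is much larger.

## Background

### The metamorphosis distance

Images are elements of $L^2(\Omega)$, where $\Omega=\mathbb R^D/\mathbb Z^D$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product. Let $V$ be a Hilbert space of vector fields on $\Omega$ that embeds continuously in $H^k$, for an integer $k\ge D+1$. The standard example has $\|v\|_V^2=\langle Lv,v\rangle$ with $L=(\alpha-\Delta)^k$ and $\alpha>0$.

A time-varying field $v\in\mathcal V=L^2([0,1],V)$ generates diffeomorphisms $g^v_t$ by $\partial_tg_t^v=v_t\circ g_t^v$, $g^v_0=\mathrm{id}$. We put $g^v=g^v_1$. For a fixed $\sigma>0$, the metamorphosis energy of a path of images is

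$$\|v\|_{\mathcal V}^2+\frac1{\sigma^2}\int_0^1\|\partial_tI_t+\nabla I_t\cdot v_t\|^2\,dt .$$

With $\mu_t=I_t\circ g_t^v$, the integral becomes $\iint(\partial_t\mu_t)^2\det\nabla g_t^v\,dx\,dt$. Minimizing over $\mu$ at each point, by the Cauchy–Schwarz inequality, gives the known reduced form

$$d(I,J)^2=\inf_{v\in\mathcal V}U(I,J,v),\qquad U(I,J,v)=\|v\|_{\mathcal V}^2+\frac1{\sigma^2}\int_\Omega\omega_v\,(I-J\circ g^v)^2, \tag{1}$$

where $\omega_v=\big(\int_0^1(\det\nabla g_t^v)^{-1}dt\big)^{-1}$. This is a metric on $L^2(\Omega)$ (Trouvé and Younes, 2005a,b). Taking $v=0$ shows that

$$d(I,J)\le\|I-J\|/\sigma. \tag{2}$$

### Sampling error of means and medians

In a Hilbert space the sum of distances is convex, and the geometric median has a dimension-free theory (Cardot et al., 2013; Minsker, 2015). Two approaches extend such results to metric spaces.

The first bounds the metric entropy of the set of candidates (Schötz, 2019; Ahidar-Coutrix et al., 2020). Lipschitz images alone have entropy of order $\tau^{-D}$ at accuracy $\tau$. The entropy integral therefore diverges for $D\ge2$, and for $D=3$ direct chaining bounds the uniform deviation by $n^{-1/3}$ at best.

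The second approach uses curvature or convexity hypotheses, such as nonpositive curvature or extendibility of geodesics. It gives dimension-free rates for means (Le Gouic et al., 2023) and for robust estimators (Bartl et al., 2025; Schötz, 2025). The registration problem in Eq. (1) is nonconvex, and these hypotheses are not available for a general population of images.

A different line of work asks whether a generating template can be recovered from deformed, noisy copies (Bigot et al., 2009). Even the population mean may differ from that template (Devilliers et al., 2017). Our target is the population median, and we assume no generative model.

## The median atlas of a population

For $0<s\le1$ define

$$[X]_s=\sup_{y\ne0}\frac{\|X(\cdot+y)-X\|_{L^1}}{|y|^s},\qquad \mathcal X(s,R)=\{X:\ 0\le X\le1,\ [X]_s\le R\}.$$

The case $s=1$ is bounded variation. Let $X,X_1,\dots,X_n$ be independent with law $P$, and set

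$$f(I)=\mathbb E\,d(I,X),\qquad f_n(I)=\frac1n\sum_{i=1}^nd(I,X_i).$$

A *median* of $P$ is a minimizer of $f$ over all of $L^2(\Omega)$. The *excess risk* of an atlas $I$ is $f(I)-\inf f$.

Unless stated otherwise, $C$ denotes a positive constant depending only on $D,k,V,\sigma,s,R$, and on the bounds $B$ and $\varepsilon_0$ where these occur. Its value may change between occurrences. Lemmas 1 and 2 are proved in the Appendix.

We first show that a median inherits the regularity of the subjects. The argument is one step of the iteration of Weiszfeld (1937).

**Theorem 1.** Every finite collection of images in $L^2(\Omega)$ has a median. Every $P$ supported in $\mathcal X(s,R)$ has a median, and all of its medians lie in $\mathcal X(s,C)$.

*Proof.* In the finite case let $P$ be the empirical law, and allow the constants to depend on the images. Fix $\tau\in(0,1]$ and an image $I$ with $f(I)\le f(0)+1$. By the triangle inequality, $d(I,X)\le C$ almost surely.

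The open sets $\{X:U(I,X,v)<(d(I,X)+\tau)^2\}$, $v\in\mathcal V$, cover $L^2$. A countable subcover gives a measurable choice $v=v(X)$ satisfying this inequality, and then $\|v\|_{\mathcal V}\le C$. Put $w=1/(d(I,X)+\tau)$. For every image $J$,

$$f(J)\le Q(J):=\tfrac12\,\mathbb E\big[w\,U(J,X,v)+1/w\big],$$

while $Q(I)\le f(I)+\tau$. The quadratic function $Q$ is minimized at

$$I^+=\frac{\mathbb E[w\,\omega_v\,X\circ g^v]}{\mathbb E[w\,\omega_v]}.$$

Since $w\,\omega_v\ge1/C$, we obtain

$$f(I^+)+\|I-I^+\|^2/C\le f(I)+\tau. \tag{3}$$

Suppose that $P$ is supported in $\mathcal X(s,R)$. Divide the numerator and denominator of $I^+$ by $\mathbb Ew$. By Lemma 1, both become averages of functions with bounded supremum and bounded seminorm $[\cdot]_s$, and the denominator is bounded below. Thus $I^+$ lies in a class $\mathcal X(s,C)$, which is compact in $L^2$. Since $f$ is continuous, Eq. (3) gives existence. If $I$ is a median, letting $\tau\to0$ in Eq. (3) shows that $I$ lies in the same class.

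In the finite case, the maps $g^v$ and weights $\omega_v$ form totally bounded sets in the supremum norm. Approximating each image by a smooth one shows that the images $X\circ g^v$ form a totally bounded set in $L^2$. The same is then true of the possible $I^+$, and Eq. (3) again gives existence. ∎

The next result is the main estimate. The supremum in it includes arbitrarily rough images $I$. This is needed because outliers destroy the regularity found in Theorem 1.

**Theorem 2.** Let $sk>D$, let $P$ be supported in $\mathcal X(s,R)$, and let $I_0\in\mathcal X(s,R)$. For $0<r\le B$ put

$$W(r)=\sup_{d(I,I_0)\le r}\big|(f_n-f)(I)-(f_n-f)(I_0)\big|.$$

Then

$$\mathbb E\,W(r)\le\frac C{\sqrt n}\left(\mathbb E\min\Big\{1,\frac{r^{2s}}{d(I_0,X)^2}\Big\}\right)^{1/2}. \tag{4}$$

*Proof.* Let $\xi_i$ be independent uniform signs. We first prove that, for any fixed $X_1,\dots,X_n\in\mathcal X(s,R)$,

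$$\mathbb E\sup_{d(I,0)\le B}\Big|\sum_i\xi_i\,d(I,X_i)\Big|\le C\sqrt n. \tag{5}$$

Lemma 2 controls Lipschitz functions of the squared distance. The square root is not Lipschitz at zero, so we split distances into dyadic ranges, as is done for median coresets (Chen, 2009). Let

$$t_j=2^{-j}(B+1/\sigma),\qquad h_j(x)=\min\{t_j/2,\,(t_j-x)_+\}.$$

All distances in Eq. (5) lie in $[0,t_0]$, and on this interval $x=t_0-\sum_{j\ge0}h_j(x)$. The function $y\mapsto h_j(\sqrt y)$ is $1/t_j$-Lipschitz.

Fix $j$, write $t=t_j$, and let $S(I)=\{i:d(I,X_i)<t\}$. Only these indices have $h_j(d(I,X_i))\ne0$. Choose images $J_1,J_2,\dots$ successively, for as long as possible, so that $S(J_a)$ is nonempty, is disjoint from the earlier sets, and is as large as possible. The sets are disjoint and their sizes are nonincreasing, so $|S(J_a)|\le n/a$.

Assign each $I$ with $S(I)\ne\emptyset$ to the first $a$ for which $S(I)$ meets $S(J_a)$. Since $I$ was eligible at step $a$, we have $|S(I)|\le n/a$. Fix a subject $X_{i(a)}$ with $i(a)\in S(J_a)$. Every $I$ assigned to $a$ is within $3t$ of this subject, and every subject indexed by $S(I)$ is within $4t$ of it. Define

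$$Z_a=\sup_{I\text{ assigned to }a}\Big|\sum_i\xi_i\,h_j(d(I,X_i))\Big|.$$

Apply Lemma 2 with center $X_{i(a)}$ to the subjects within $4t$ of it. With the exponent $\theta\in(0,1)$ of that lemma, and adding the value of the sum at the center, we get

$$\mathbb EZ_a\le Ct^{1+\theta}\,\frac{\sqrt n}{t}+t\sqrt n\le Ct^\theta\sqrt n .$$

As a function of the signs, $Z_a$ is convex and $t\sqrt{n/a}$-Lipschitz. A convex $\ell$-Lipschitz function of independent signs exceeds its mean by $x$ with probability at most $e^{-x^2/(8\ell^2)}$ (Boucheron et al., 2013, Theorem 6.10). Hence

$$\mathbb E\max_a(Z_a-\mathbb EZ_a)_+\le\Big(\sum_a\frac{Ct^4n^2}{a^2}\Big)^{1/4}\le Ct\sqrt n .$$

The $j$th range therefore contributes at most $Ct_j^\theta\sqrt n$, and the constant $t_0$ contributes at most $t_0\sqrt n$. Summing over $j$ proves Eq. (5).

We now prove Eq. (4), assuming without loss of generality that $B\ge\max\{1,1/\sigma\}$. By symmetrization,

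$$\mathbb E\,W(r)\le\frac2n\,\mathbb E\sup_{d(I,I_0)\le r}\Big|\sum_i\xi_i\big(d(I,X_i)-d_i\big)\Big|,\qquad d_i=d(I_0,X_i).$$

Condition on the sample, and call $i$ *near* if $d_i\le2B^{1-s}r^s$. Eq. (5), with $2B$ in place of $B$, bounds the contribution of the near indices by $C$ times the square root of their number.

Every other index has $d_i>2r$, so $d(I,X_i)\ge d_i/2$. On this range the distance is a $1/d_i$-Lipschitz function of its square. Lemma 2 with $t=B$ bounds the contribution of these indices by $Cr^s(\sum d_i^{-2})^{1/2}$, where the sum runs over them. The two contributions together are at most

$$C\Big(\sum_{i=1}^n\min\{1,r^{2s}/d_i^2\}\Big)^{1/2}.$$

Jensen's inequality gives Eq. (4). ∎

## The accuracy of the median atlas in the presence of outliers

An *$\varepsilon$-corruption* replaces at most $\varepsilon n$ of the sample images by arbitrary elements of $L^2(\Omega)$. The replacements may depend on the whole sample. Below, $\hat m$ is a median of the corrupted sample, and each upper bound holds simultaneously for all corruptions and all choices of $\hat m$.

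**Theorem 3.** Let $sk>D$, let $P$ be supported in $\mathcal X(s,R)$, and let $m$ be a median of $P$. Let $0\le\varepsilon\le\varepsilon_0<1/2$ and $0<\delta<1$.

(a) With probability at least $1-\delta$,

$$f(\hat m)-f(m)\le C\left(\varepsilon+\sqrt{\frac{\log(2/\delta)}n}\right). \tag{6}$$

(b) Suppose that $s=1$ and that, for some $\lambda,K>0$,

$$f(I)-f(m)\ge\lambda\min\{1,d(I,m)^2\}\ \text{ for all }I,\qquad \mathbb E\,d(m,X)^{-2}\le K. \tag{7}$$

Then, with probability at least $1-\delta$,

$$d(\hat m,m)\le\frac C\lambda\left(\varepsilon+\sqrt{\frac{K+\log(2/\delta)}n}\right). \tag{8}$$

(c) For every estimator there are a population of two constant images and a randomized $\varepsilon$-corruption under which the excess risk is at least $(\varepsilon+n^{-1/2})/C$ with probability at least $1/4$.

*Proof.* We begin with the breakdown argument of Lopuhaä and Rousseeuw (1991) and Fletcher et al. (2009). Let $x=d(\hat m,0)$. Moving the atlas from $0$ to $\hat m$ increases the distance to each retained subject by at least $x-2/\sigma$. It decreases the distance to each replacement by at most $x$. Since $\hat m$ is a median, $x\le2/(\sigma(1-2\varepsilon_0))$. The same argument gives $d(m,0)\le2/\sigma$. Fix $B\ge1$ larger than the sum of these two bounds.

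For any image $Y$ we have $|d(\hat m,Y)-d(m,Y)|\le d(\hat m,m)$. Restoring the replaced subjects therefore gives

$$f_n(\hat m)-f_n(m)\le2\varepsilon\,d(\hat m,m). \tag{9}$$

For the same reason, changing one subject changes $W(r)$ by at most $2r/n$. By the bounded differences inequality, with probability at least $1-\delta$,

$$W(r)\le\mathbb E\,W(r)+r\sqrt{2\log(1/\delta)/n}. \tag{10}$$

For (a), take $I_0=0$. Eq. (9) gives $f(\hat m)-f(m)\le2\varepsilon B+2W(B)$. Now apply Eqs. (4) and (10).

For (b), take $I_0=m$, which Theorem 1 permits after enlarging $R$. Put

$$u=\sqrt{(K+\log(2/\delta))/n},\qquad r_j=2^jAu/\lambda,$$

where $A$ is a large constant. Apply Eqs. (4) and (10) at radius $r_j$, with failure probability $2^{-j}\delta$. With probability at least $1-\delta$, we have $W(r_j)\le Cr_j\sqrt j\,u$ for every $j\ge1$ such that $r_j\le2B$. On this event, suppose that $x=d(\hat m,m)$ lies in $(r_{j-1},r_j]$ with $j\ge1$. Eqs. (7) and (9) give

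$$\lambda x^2/B^2\le2\varepsilon x+2Cx\sqrt j\,u .$$

Hence either $x\le4B^2\varepsilon/\lambda$ or $x\le4CB^2\sqrt j\,u/\lambda$. The second alternative contradicts $x>r_{j-1}$ once $A\ge4CB^2$. Thus $x\le\max\{r_0,4B^2\varepsilon/\lambda\}$, which proves Eq. (8).

For (c), let $P_\pm$ give probability $(1\pm\tau)/2$ to the constant image $1$ and the remaining probability to $0$. Write $d_0=d(0,1)>0$. Each population has minimal risk at most $(1-\tau)d_0/2$. The two risks of any atlas sum to at least $d_0$, so its two excess risks sum to at least $\tau d_0$. If the two laws of the observed sample are within $1/2$ in total variation, then under one of them the excess risk is at least $\tau d_0/2$ with probability at least $1/4$.

For $\tau=1/(4\sqrt n)$ this holds without corruption, by Pinsker's inequality. For $\tau=\varepsilon/4$, couple the two samples so that they differ in $\tau n$ places on average. Corrupt the first sample into the second whenever at most $\varepsilon n$ changes are needed. By Markov's inequality, the observed laws are then within $1/4$. Choosing the larger value of $\tau$ proves (c). ∎

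## The necessity of regularity

Without deformations, the risk is a convex Lipschitz function on a Hilbert space. Stochastic subgradient descent then achieves excess risk $O(n^{-1/2})$ over all populations of images with values in $[0,1]$. With deformations this fails for every estimator.

**Theorem 4.** Suppose that $V$ contains the constant vector fields. There is $c_0>0$, depending only on $D,k,V,\sigma$, with the following property. For every $n$ and every estimator $\hat I$ based on $n$ uncorrupted subjects, some finite population of two-valued images with values in $[0,1]$ has

$$\mathbb Ef(\hat I)-\min f\ge c_0 .$$

*Proof.* Let $\ell=1000n$, and let $M$ be much larger than $\ell$. We construct $M$ striped images such that any $\ell$ of them can be partly aligned, while no atlas is close to more than a small fraction of them.

*Sign sequences.* Let $\mathcal E$ be the set of pairs $(i,S)$, where $S\subset\{1,\dots,M\}$, $|S|=\ell$ and $i\in S$. Let $e_{iS}$ be the standard basis of $\mathbb Z^{\mathcal E}$. Define linear maps on $\mathbb Z^{\mathcal E}$ by

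$$\partial e_{iS}=\delta_S-\delta_i,\qquad \Lambda e_{iS}=3^{\,\mathrm{index}(i,S)}.$$

Here the $\delta_i$ and $\delta_S$ are independent formal symbols, and the index is any enumeration of $\mathcal E$. The map $\Lambda$ is injective on $\{-1,0,1\}^{\mathcal E}$. For $t\in\mathbb Z$ put

$$A(i,t)=\{(\delta_i+\partial b,\ t+\Lambda b):\ b\in\{0,1\}^{\mathcal E}\}.$$

Following Broder (1997), give every element of these sets an independent uniform sign and an independent uniform priority in $[0,1]$. Let $z_i(t)$ be the sign of the element of $A(i,t)$ with lowest priority. Then $\mathbb Ez_i(t)z_j(t')$ is the size of $A(i,t)\cap A(j,t')$ divided by the size of the union.

Let $i\ne j$. The two sets meet exactly when some $y\in\{-1,0,1\}^{\mathcal E}$ satisfies $\partial y=\delta_j-\delta_i$ and $\Lambda y=t'-t$. Such a $y$ is unique. The intersection then has $2^{|\mathcal E|-|y|_1}$ elements, so the correlation is $1/(2^{|y|_1+1}-1)$. The coefficient of each $\delta_S$ in $\partial y$ vanishes, so $|y|_1$ is even. Consequently the correlation equals $1/7$ if

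$$t'-t=\Lambda(e_{iS}-e_{jS})\quad\text{for some }S\ni i,j, \tag{11}$$

and it is at most $1/31$ otherwise.

Given any integers $t_1,\dots,t_M$, link $i$ to $j$ when Eq. (11) holds with $t=t_i$ and $t'=t_j$. Suppose that $j$ is linked to two distinct indices $i,i'$. Then

$$t_{i'}-t_i=\Lambda y,\qquad y=e_{iS}-e_{jS}+e_{jS'}-e_{i'S'},$$

and this equation determines $y$. If $S\ne S'$, then $y$ determines $j$. If $S=S'$, then $y$ determines $S$, which contains $j$. Thus $i$ and $i'$ have at most $\ell$ common neighbors. As in Kővári et al. (1954), the degrees satisfy $\sum_j\deg(j)(\deg(j)-1)\le\ell M^2$. The number of ordered linked pairs is therefore at most

$$M+\sqrt{\ell M^3}. \tag{12}$$

*Images.* By Lemma 1, we can fix $0<a\le\min\{1/2,\sigma\}$ so that $\omega_v\ge(0.96/0.97)^2$ whenever $\|v\|_{\mathcal V}\le a/\sigma$. For a large integer $p$ and $x\in[0,1)^D$, set

$$\zeta_i(x)=z_i(\lfloor px_1\rfloor),\qquad Y_i=\tfrac12+a\,\zeta_i .$$

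We claim that for large $p$ there is a realization in which every inner product $\langle\zeta_i\circ g^v,\zeta_j\circ g^{v'}\rangle$ with $\|v\|_{\mathcal V},\|v'\|_{\mathcal V}\le1$ is within $0.001$ of its expectation.

For fixed $v,v'$, this inner product depends on $O(p)$ independent pairs of a sign and a priority, and each pair affects it by $O(1/p)$. The implied constants may depend on $M$. By the bounded differences inequality, the probability of a deviation above $0.0005$ is exponentially small in $p$. Every realization has $[\zeta_i]_1\le2p$. By Lemma 1(b), it therefore suffices to consider a net of deformations whose mesh in the supremum norm is a small multiple of $1/p$. By fact (i) of the Appendix, there is such a net with $\exp(O(p^{D/k}))$ elements. Since $k>D$, a union bound proves the claim. Fix such a realization.

*Each subpopulation has a good atlas.* Let $P_S$ be uniform on the $Y_i$, $i\in S$. Translate $\zeta_i$ along the first axis by $\Lambda e_{iS}/p$, so that its $t$th stripe has sign $z_i(t-\Lambda e_{iS})$ outside a set of measure $O(1/p)$. These translations have cost $O(1/p)$ and weight $\omega_v=1$.

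By Eq. (11), the resulting unit vectors $w_i$ have inner products at least $1/7-0.002$ for large $p$. Their mean $\bar w$ satisfies

$$\frac1\ell\sum_{i\in S}\|w_i-\bar w\|^2=1-\|\bar w\|^2\le\frac67+0.002<0.93^2 .$$

For large $p$, the atlas $\frac12+a\bar w$ thus has risk at most $0.93\,a/\sigma$ under $P_S$.

*No atlas is close to many images.* Given $I\in L^2$, let $T=\{i:d(I,Y_i)<0.96\,a/\sigma\}$, and suppose that $T$ is nonempty. For $i\in T$ choose $v_i$ with $U(I,Y_i,v_i)<(0.96\,a/\sigma)^2$. The unit vectors $w_i=\zeta_i\circ g^{v_i}$ are all within $0.97$ of $(I-\frac12)/a$. Their mean therefore has squared norm at least $1-0.97^2>0.059$.

At each point $x$, apply Eq. (12) to the indices of the stripes containing the points $g^{v_i}(x)$. Integrating over $x$, including the diagonal terms and using the claim, we get

$$0.059\,|T|^2\le\sum_{i,j\in T}\langle w_i,w_j\rangle\le\Big(\frac1{31}+0.001\Big)|T|^2+2M+\sqrt{\ell M^3}.$$

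If $M$ was chosen large enough, this forces $|T|\le M/1000$.

*Conclusion.* Choose $S$ uniformly, and reveal to the estimator the indices of $n$ draws from $P_S$. Given these indices, a fresh draw is unobserved with probability at least $0.999$. In that case it is uniform on the unobserved indices, of which there are at least $M-n$. It thus lies outside the set $T$ belonging to $\hat I$ with probability at least $0.997$. The risk of $\hat I$, averaged over $S$ and the sample, is at least $0.95\,a/\sigma$. Some $S$ therefore gives the result with $c_0=0.02\,a/\sigma$. ∎

## Applications

### Images with edges

A piecewise smooth image with values in $[0,1]$ lies in $\mathcal X(1,R)$, where $R$ is controlled by its gradient and by the total area of its interfaces. Examples are binary segmentations and the bullseye images of Fletcher et al. (2009). For $L=(\alpha-\Delta)^k$, Eq. (6) applies when $k\ge3$ in two dimensions and when $k\ge4$ in three. Voxel images, viewed as piecewise constant functions, are included. The constant depends on their total variation and not on the number of voxels.

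### Gaussian kernels

The space $V$ of a periodized Gaussian kernel contains the constant fields and embeds in every $H^k$. Theorems 3 and 4 then give a sharp dichotomy. For every $s\in(0,1]$, the minimax excess risk over $\mathcal X(s,R)$, at a fixed confidence level above $3/4$, has order $\varepsilon+n^{-1/2}$. Over all images with values in $[0,1]$, the minimax expected excess risk does not tend to zero.

### Smooth populations with small variation

Conditions like those in Eq. (7) are familiar from the Hilbert space theory. We verify them for a class of populations that may have infinitely many modes of variation.

**Theorem 5.** Suppose that $V$ also embeds continuously in $C^4$. Let $X=T+\rho Z$, where $T\in C^3$ has values in $(0,1)$, $\|Z\|_{C^3}\le1$ almost surely, and $\sup_{J\in L^2}\mathbb E\|Z-J\|^{-2}<\infty$. For all sufficiently small $\rho>0$, the median is unique and Eq. (7) holds for some $\lambda,K>0$. Hence Eq. (8) holds.

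*Proof.* Constants may now depend on $T$ and on the law of $Z$, but not on $\rho$. By differentiable dependence of flows on their fields, $U(X+y,X,v)$ is $C^3$ in $(y,v)\in L^2\times\mathcal V$ near the origin, with bounds uniform in $X$. Its quadratic part is

$$\|v\|_{\mathcal V}^2+\sigma^{-2}\Big\|y-\nabla X\cdot\int_0^1v_t\,dt\Big\|^2 .$$

The minimum of this form over $v$ is the square of a Hilbert norm $\|y\|_X$, uniformly equivalent to $\|y\|$.

For small $y$, only small $v$ compete in Eq. (1), and $U$ is uniformly convex in such $v$. By the implicit function theorem, $\Psi(y)=d(X+y,X)^2$ is uniformly $C^3$ near zero, with quadratic part $\|y\|_X^2$. Compare

$$\nabla^2\sqrt\Psi=\frac{\nabla^2\Psi}{2\Psi^{1/2}}-\frac{\nabla\Psi\otimes\nabla\Psi}{4\Psi^{3/2}}$$

with the same formula for the quadratic part. The difference $\sqrt{\Psi(y)}-\|y\|_X$ has bounded Hessian for $y\ne0$, and its gradient is $O(\|y\|)$. On a fixed $L^2$ ball about $T$, the function $f$ therefore differs from the convex function $I\mapsto\mathbb E\|I-X\|_X$ by a function with $C$-Lipschitz gradient.

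The second derivative of $\|\cdot\|_X$ at $y\ne0$ in direction $h$ is at least $\|h\|^2\operatorname{dist}(y,\mathbb Rh)^2/(C\|y\|^3)$, with the distance taken in $L^2$. Within the unit ball, the tube of radius $\tau$ about any line is covered by $C/\tau$ balls of radius $2\tau$. Each ball contains $Z$ with probability at most $C\tau^2$. Taking $\tau$ small shows that, for every $I$ and $h\ne0$,

$$\operatorname{dist}(I-X,\mathbb Rh)\ge\rho/C$$

with probability at least $1/2$. For fixed $A$, the convex function above thus has second derivatives at least of order $1/\rho$ on the ball $\|I-T\|\le A\rho$. So $f$ is strongly convex there when $\rho$ is small.

Let $m$ be a median. Then $f(m)\le f(T)\le\rho/\sigma$ and $d(m,T)\le2\rho/\sigma$. If $d(I,m)\ge4\rho/\sigma$, the triangle inequality gives $f(I)-f(m)\ge d(I,m)/2$. Otherwise $d(I,T)\le6\rho/\sigma$. For a Lipschitz image $J$, Eq. (1) gives $\|I-J\|\le C\,d(I,J)$ at bounded distances. Hence $I$ and $m$ lie in the ball above for a fixed $A$, and strong convexity with Eq. (2) gives the growth condition. Finally, $\mathbb E\,d(m,X)^{-2}\le C\,\mathbb E\|m-X\|^{-2}\le C/\rho^2$. ∎

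### The Fréchet mean

Lemma 2 also applies with each $\chi_i$ equal to the identity. Every minimizer of the mean squared distance to a sample from $\mathcal X(s,R)$ lies within $2/\sigma$ of $0$, and the population infimum can be taken over the same ball. When $sk>D$, symmetrization and bounded differences therefore show that a Fréchet mean of an uncorrupted sample has excess mean squared distance at most $C\sqrt{\log(2/\delta)/n}$, with probability at least $1-\delta$.

## Conclusion and discussion

We have shown that the geometric median attains the optimal order of excess risk, $\varepsilon+n^{-1/2}$, for periodic images in $\mathcal X(s,R)$ whenever $sk>D$. No modification of the estimator of Fletcher et al. (2009) is needed. If translations are allowed and no regularity is imposed, no estimator has a uniform rate.

Several questions remain. We do not know whether the condition $sk>D$ is necessary. It excludes $k=3$ in three dimensions, although that order still generates diffeomorphisms. The distance bound in Eq. (8) needs Eq. (7), which we have verified only for smooth populations with small variation. The constants are not optimized and may be large when $\sigma$ is small. Finally, the results concern global minimizers and do not show that a particular descent method finds one.

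## Appendix

Here we prove the two lemmas. The first collects estimates on deformations.

**Lemma 1.** Let $\|v\|_{\mathcal V}\le B$.

(a) The maps $g_t^v$ and their inverses are $C$-Lipschitz, $1/C\le\omega_v\le C$, and
$$\|g^v-\mathrm{id}\|_{H^k}+\|\omega_v-1\|_{H^{k-1}}\le C\|v\|_{\mathcal V}.$$

(b) If $g,g'$ are diffeomorphisms whose Jacobian determinants are at least $1/C$, then
$$\|h\circ g-h\circ g'\|_{L^1}\le C\,[h]_s\,\|g-g'\|_\infty^s .$$
Moreover, $[h\circ g^v]_s\le C[h]_s$ and $[\omega_v]_s\le C$.

(c) A set on which $\|h\|_\infty+[h]_s$ is bounded is bounded in $H^{s/4}$. In particular, $\mathcal X(s,R)$ is compact in $L^2$.

*Proof.* Since $H^k$ embeds in $C^1$, Gronwall's inequality gives the Lipschitz bounds and the bounds on $\omega_v$. Composition with $g_t^v$ is bounded on $H^k$, uniformly for bounded $v$ (Bruveris and Vialard, 2017, Lemma 3.5). That result is stated on $\mathbb R^D$, and the periodic case follows by cutting off the field outside a large box. Integrating $\partial_tg_t=v_t\circ g_t$ bounds $g_t^v-\mathrm{id}$. The space $H^{k-1}$ is an algebra in which reciprocals of functions bounded below are controlled. This bounds $\omega_v-1$ and proves (a).

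For (b), let $\tau=\|g-g'\|_\infty$, and let $G(x)$ be the average of $|h(x+y)-h(x)|$ over $|y|\le2\tau$. Then $\int G\le[h]_s(2\tau)^s$. If $|x-x'|\le\tau$, averaging the triangle inequality over intermediate points within $\tau$ of $x$ gives

$$|h(x)-h(x')|\le2^D\big(G(x)+G(x')\big).$$

Apply this to the values of $g$ and $g'$, integrate, and change variables. Taking $g=g^v$ and $g'=g^v(\cdot+y)$ gives the bound on $[h\circ g^v]_s$. The bound on $[\omega_v]_s$ holds because $\omega_v$ is bounded in $H^1\cap L^\infty$.

For (c), use $\|h(\cdot+y)-h\|^2\le2\|h\|_\infty[h]_s|y|^s$ in the difference formula for the $H^{s/4}$ norm. ∎

For a pseudometric $\rho$ on a set $A$, let $N(\tau)$ be the least number of sets of diameter at most $\tau$ that cover $A$. Put $\mathcal J(A,\rho)=\int_0^\infty\sqrt{\log N(\tau)}\,d\tau$. Intersecting covers shows that

$$\mathcal J(A,\rho_1+\rho_2)\le2\mathcal J(A,\rho_1)+2\mathcal J(A,\rho_2).$$

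We use four published facts.

(i) For an integer $j>D/2$, the unit ball of $H^j$ has $\log N(\tau)\le C\tau^{-D/j}$ in the supremum norm. For $\nu>0$, the unit ball of $L^2$ has $\log N(\tau)\le C\tau^{-D/\nu}$ in $H^{-\nu}$ (Edmunds and Triebel, 1996).

(ii) If a subset of a Hilbert space has $N(\tau)=O(\tau^{-q})$ as $\tau\to0$, then its closed convex hull has $\log N(\tau)=O(\tau^{-2q/(q+2)})$ (Ball and Pajor, 1990).

(iii) Let $\mathcal N$ be a seminorm on a finite-dimensional Hilbert space, and let $G$ be a standard Gaussian vector there. The unit ball has $\log N(\tau)\le C(\mathbb E\,\mathcal N(G)/\tau)^2$ with respect to $\mathcal N$, where $C$ is absolute. This is the dual Sudakov inequality (Pajor and Tomczak-Jaegermann, 1986).

(iv) Let $(Z_a)_{a\in A}$ be a separable centered Gaussian process, or a family of linear forms in independent signs, that vanishes at some index. If $\mathbb E(Z_a-Z_b)^2\le\rho(a,b)^2$, then $(\mathbb E\sup_aZ_a^2)^{1/2}\le C\mathcal J(A,\rho)$. This is Dudley's inequality (van der Vaart and Wellner, 1996, Section 2.2).

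Covering a Hilbert ball only as finely as the data can resolve it is a standard idea in learning theory (Zhang, 2002). We apply it to the deformed copies of the subjects.

**Lemma 2.** If $sk>D$, there is $\theta\in(0,1)$ with the following property. Let $I_0,X_1,\dots,X_n\in\mathcal X(s,R)$, let $0<r\le t\le B$, and suppose that $d(I_0,X_i)\le t$ for all $i$. Let $\chi_i$ be $L_i$-Lipschitz on $[0,\infty)$, and let $\xi_i$ be independent uniform signs. Then

$$\mathbb E\sup_{d(I,I_0)\le r}\Big|\sum_i\xi_i\big[\chi_i(d(I,X_i)^2)-\chi_i(d(I_0,X_i)^2)\big]\Big|\le C\min\{r^s,t^{1+\theta}\}\Big(\sum_iL_i^2\Big)^{1/2}.$$

*Proof.* Normalize so that $\sum L_i^2=1$. Put $\gamma=D/(sk)<1$, fix $\beta\in(\gamma,1)$, and set

$$\theta=s\beta/2,\qquad \nu=(1-\beta)s/4 .$$

By Eq. (1), every $I$ in the supremum can be written as

$$I=I_0\circ g^u+\eta,\qquad \|u\|_{\mathcal V}\le2r,\quad\|\eta\|\le Cr. \tag{13}$$

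We take the supremum over the set $A$ of all such pairs $(u,\eta)$. The process vanishes at $(0,0)$. Every image in Eq. (13) has $d(I,I_0)\le Cr$, and so $d(I,X_i)\le Ct$. The infimum defining $d(I,X_i)$ may thus be restricted to $\|v\|_{\mathcal V}\le C_1t$, for a constant $C_1\ge2$.

*Increments.* Define

$$\mathcal K_i=\{\omega_v(I_0\circ g^u-X_i\circ g^v):\ \|u\|_{\mathcal V},\|v\|_{\mathcal V}\le C_1t\}\cup\{0\},$$

$$\mathcal N(\eta)^2=\sum_iL_i^2\sup_{\kappa\in\mathcal K_i}\langle\eta,\kappa\rangle^2 .$$

Changing $\eta'$ to $\eta$, with $u$ fixed, changes $\sigma^2U(I,X_i,v)$ by

$$\int\omega_v(\eta^2-\eta'^2)+2\big\langle\eta-\eta',\ \omega_v(I_0\circ g^u-X_i\circ g^v)\big\rangle .$$

The first term is at most $C\rho_2$ in absolute value, where $\rho_2=\|\eta^2-\eta'^2\|_{H^{1-k}}$.

Now change $u'$ to $u$, with $\eta$ fixed. Put $x=\|g^u-g^{u'}\|_\infty$ and $h=I_0\circ g^u-I_0\circ g^{u'}$. Lemma 1 gives $\|h\|_{L^1}\le Cx^s$ and $\|h\|\le Cx^{s/2}$. The change in $\sigma^2U$ is

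$$\int\omega_v\,h\,\big(I_0\circ g^u+I_0\circ g^{u'}-2X_i\circ g^v+2\eta\big),$$

which is at most $C(x^s+rx^{s/2})$ in absolute value. By Eq. (2), the change in $d(I,X_i)^2$ is also at most $Ct\|h\|$. It is therefore at most $C\rho_3$, where

$$\rho_3=\min\{x^s+rx^{s/2},\ tx^{s/2}\}.$$

This is a pseudometric, because it is an increasing concave function of $x$ that vanishes at zero.

Two infima over the same set differ by at most the supremum of the differences. The increments of our process thus have standard deviation at most $C(\rho_1+\rho_2+\rho_3)$, where $\rho_1=\mathcal N(\eta-\eta')$. By (iv), it remains to bound three entropy integrals.

*The linear term.* Let $0<\tau\le1$. By Lemma 1(a) and (i), the fields of norm at most $C_1t$ split into at most $\exp(C\tau^{-2\gamma})$ classes such that, within each class, $g^v$ varies by at most $t\tau^{2/s}$ and $\omega_v$ by at most $t\tau$ in the supremum norm. Here we used $D/(k-1)\le2\gamma$. By Lemma 1(b), $\mathcal K_i$ is then covered by $\exp(C\tau^{-2\gamma})$ sets of $L^2$ diameter at most $Ct^{s/2}\tau$.

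Taking $u=0$ and a nearly optimal $v$ for $d(I_0,X_i)$ gives a residual of norm at most $Ct$. By Lemma 1, the whole set $\mathcal K_i$ has $L^2$ diameter at most $Ct^{s/2}$ and is bounded in $H^{s/4}$. Interpolation gives $\|\kappa-\kappa'\|_{H^\nu}\le C\|\kappa-\kappa'\|^\beta$ on $\mathcal K_i$. Hence

$$\mathcal J(\mathcal K_i,\|\cdot\|_{H^\nu})\le Ct^\theta\int_0^1\tau^{-\gamma/\beta}\,d\tau\le Ct^\theta .$$

Let $G$ be standard Gaussian in a finite-dimensional subspace of $H^{-\nu}$. Since $\mathbb E\langle G,\kappa\rangle^2\le\|\kappa\|_{H^\nu}^2$, fact (iv) gives $\mathbb E\,\mathcal N(G)\le Ct^\theta$. By (iii), the unit ball of $H^{-\nu}$ is covered by $\exp(C\tau^{-2})$ sets of $\mathcal N$-diameter at most $t^\theta\tau$. The passage to infinite dimension is valid because every finite separated set lies in a finite-dimensional subspace.

By (i), the unit ball of $L^2$ is covered by $\exp(C\tau^{-2})$ balls of radius $\tau^{2\nu/D}$ in $H^{-\nu}$. Cover each of these as above. We obtain $\exp(C\tau^{-2})$ sets of $\mathcal N$-diameter at most $t^\theta\tau^{1+2\nu/D}$. The resulting entropy exponent, $2/(1+2\nu/D)$, is less than $2$. After scaling,

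$$\mathcal J(A,\rho_1)\le Crt^\theta .$$

*The quadratic term.* The measures $\eta^2/(Cr^2)$ are nonnegative and have mass at most one. In $H^{1-k}$ they lie in the closed convex hull of $0$ and the Dirac masses. Since $k-1>D/2$, a Dirac mass depends Hölder continuously on its location in this norm. The Dirac masses therefore have polynomial covering numbers, and (ii) gives

$$\mathcal J(A,\rho_2)\le Cr^2 .$$

*The deformation term.* The maps $g^u$ form a set of diameter at most $Cr$ in the supremum norm. By (i), they are covered by $\exp(C2^{jD/k})$ sets of diameter $2^{-j}r$. Each of these sets has $\rho_3$-diameter at most $C2^{-js/2}\min\{r^s,tr^{s/2}\}$. Since $s>D/k$,

$$\mathcal J(A,\rho_3)\le C\min\{r^s,tr^{s/2}\}\sum_{j\ge0}2^{-j(s-D/k)/2}\le C\min\{r^s,tr^{s/2}\}.$$

Because $r\le t\le B$ and $\theta<s/2$, each of the three bounds is at most $C\min\{r^s,t^{1+\theta}\}$. ∎
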